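# Unimodal densities of unknown shape in high dimensions, the $L_1$ median, and the $\sqrt n$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a mixture of uniform densities on origin-symmetric convex bodies in $\mathbb R^p$. We study the $L_1$ distance between $f(x-\hat\theta)$ and $f(x-\theta)$ when the center $\theta$ must be estimated from $n$ observations without knowledge of $f$.

Section 2 constructs one estimate whose risk is at most $Cp/\sqrt n$ whenever the bodies are nested or are all isotropic. No moments or smoothness are assumed. Section 3 gives examples.

In Section 4, both $n$ and $p$ grow. When the bodies are balls, the $L_1$ median is asymptotically minimax, with the Gaussian risk $4\Phi(\frac12\sqrt{p/n})-2$. When they are only isotropic, uniform consistency is possible if and only if $p=o(\sqrt n)$. If $\log n\ll p\ll\sqrt n$, the $L_1$ median is asymptotically minimax here too, with risk $p\sqrt{2/(3\pi n)}$.

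The earlier breakdown persists for a single unknown body. The minimax risk tends to its largest possible value once $p\gg\sqrt{n\log n}$, although $p\log p=o(n)$ suffices for consistency when the body is known. For symmetric log-concave densities, the minimax rate is determined up to a factor $\sqrt{\log n}$.

*Keywords and phrases:* $L_1$ error, $L_1$ median, unimodality, adaptation, minimax risk, increasing dimension, convex body.

## 1. Introduction

A plug-in density estimate is only as good as the parameter estimate behind it, and the accuracy required depends on the dimension. DasGupta and Lahiri (2012) showed that, for a normal mean in $\mathbb R^p$, maximum likelihood gives $L_1$ consistency exactly when $p=o(n)$. In their Example 4 they also found a robustness property of the $L_1$ median $M_n$, the minimizer of $\sum_i\|X_i-t\|$. For fixed $p$, the limit law of its plug-in $L_1$ error is the same for all smooth, bounded, spherically symmetric unimodal densities.

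Taken together, these findings raise a question. *Does the freedom from the shape of the density come from spherical symmetry or from unimodality, and up to what dimension can it last?*

Let $X_1,\dots,X_n$ be iid with density $f(x-\theta)$. The loss is $\rho_f(\hat\theta-\theta)$, where
$$\rho_f(t)=\int_{\mathbb R^p}|f(x-t)-f(x)|\,dx\le2. \tag{1.1}$$
The estimate may not use $f$. The loss then measures how much the law of a new observation is disturbed by centering it at $\hat\theta$ instead of $\theta$. For a class $\mathcal F$, put
$$R_n(\mathcal F,\hat\theta)=\sup_{f\in\mathcal F,\ \theta\in\mathbb R^p}E\rho_f(\hat\theta-\theta),\qquad R_n(\mathcal F)=\inf_{\hat\theta}R_n(\mathcal F,\hat\theta).$$

A *body* is a compact, convex, origin-symmetric set $K$ of positive volume $|K|$. Its uniform density is $u_K$, with covariance matrix $\Sigma_K$. We consider mixtures $f=E_Ku_K$ over a random body, a standard notion of multivariate unimodality (Dharmadhikari and Joag-Dev (1988)). The spherical unimodal densities $\mathcal S_p$ are the mixtures of balls. Balls are both isotropic and nested, and keeping either property gives a larger class:

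- $\mathcal I_p$ consists of the mixtures of *isotropic* bodies, meaning $\Sigma_K=\sigma_K^2I$ for some $\sigma_K>0$.
- $\mathcal A_p$ consists of the mixtures of *nested* bodies. These are the symmetric densities with convex upper level sets, as in Anderson (1955). The class contains the symmetric log-concave densities $\mathcal L_p$, and hence the uniform densities on single bodies, $\mathcal K_p$.

We show that either property suffices for a shape-free $n^{-1/2}$ rate. However, the critical dimension falls from $n$ for $\mathcal S_p$ to $\sqrt n$ for $\mathcal I_p$. For $\mathcal K_p$, $\mathcal L_p$ and $\mathcal A_p$ it lies between $\sqrt n$ and $\sqrt{n\log n}$. We do not close this last gap.

For a fixed symmetric density with finite Fisher information, ignorance of the shape costs nothing asymptotically (Stone (1975), Bickel (1982)). On the line, Compton and Valiant (2025) and Wang and Gao (2026) prove finite sample adaptation for symmetric log-concave densities. Our lower bounds show that this fails in high dimensions. Expansions of $M_n$ for growing $p$, usually under conditions on inverse radial moments, are surveyed by Feng (2026). Our results need no such conditions. Xu and Samworth (2021) bound the effect of an estimated center on homothetic log-concave density estimates.

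The best previous bounds for $R_n(\mathcal L_p)$ that we know of are the Gaussian lower bound of order $\min(1,\sqrt{p/n})$ and the upper bound $Cp/\sqrt n$ for the sample mean. The latter follows from the perimeter inequality $\int\|\nabla f\|\le Cp$ for log-concave $f$ with identity covariance; see Eldan and Klartag (2008) and Eskenazis, Giannopoulos and Tziotziou (2026). We show that this upper bound is nearly the truth, and we extend it to classes in which the mean need not exist. The lower bound for a single body uses random slabs in the manner of Nazarov (2003) and Eldan (2011). The idea of hiding a body behind a spherical law by Poisson deletions is Eldan's, who used it for volume estimation.

Section 2 gives the general upper bound, and Section 3 gives examples. Section 4 contains the exact asymptotics and the lower bounds. Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and a prime denotes transposition or differentiation. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

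## 2. Bounds for fixed dimensions

Here $n$ and $p$ are arbitrary. Write $h_K(z)=\max_{x\in K}z'x$ and $\rho_K=\rho_{u_K}$. The triangle inequality gives $\rho_f\le E_K\rho_K$.

### 2.1. The theorem

For two bodies, write $L\preceq K$ if $z'\Sigma_Lz\le h_K(z)^2$ for all $z$. Let $\alpha(K)$ be the probability that $L\preceq K$ when $L$ is drawn from the mixing distribution. Our condition on the mixture is

**(A)** $P_K(\alpha(K)\le a)\le a$ for all $a\in[0,1]$.

It is verified for $\mathcal A_p$ and $\mathcal I_p$ in Section 3.

**Theorem 2.1 (A Shape-Free Bound).** *For every $n$ and $p$ there is an estimate $\hat\theta$ such that, for all $\theta$ and all mixtures $f$ satisfying (A),*
$$E\rho_f(\hat\theta-\theta)\le Cp/\sqrt n .$$

We first record some standard geometry.

**Lemma 1.** *For each body $K$ there is a probability measure $\pi_K$ on the unit sphere such that*
$$\rho_K(t)\le p\int\frac{|\nu't|}{h_K(\nu)}\,d\pi_K(\nu). \tag{2.1}$$
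*If $X\sim u_K$ and $z\ne0$, then $z'X$ is symmetric and unimodal, and $h_K(z)^2\ge3z'\Sigma_Kz$.*

*Proof.* A line parallel to $t$ meets $K\triangle(K+t)$ in length at most $2\|t\|$. Cauchy's projection formula therefore gives $|K\triangle(K+t)|\le\int_{\partial K}|\nu't|\,dS$, where $\nu$ is the outer normal. Since $\int_{\partial K}h_K(\nu)\,dS=p|K|$, (2.1) follows. Unimodality is Brunn's theorem. Thus $z'X$ is a mixture of centered uniform variables bounded by $h_K(z)$, which gives the variance bound. □

By (2.1), it is enough to control the error in each fixed direction. We estimate the center separately in $p$ blocks, couple the blocks through one criterion, and average. The criterion combines the half-space idea of Tukey (1975) with balance statistics like those of Compton and Valiant (2025). Direction-dependent accuracy under moment assumptions is studied by Lugosi and Mendelson (2024).

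Assume $n\ge2p^2$, since otherwise the theorem is trivial. Form $p$ blocks $X_{b1},\dots,X_{bm}$ with $m=\lfloor n/p\rfloor$. Let $P_b$ be their empirical measures and $P$ the law of $X_1$. Put $\epsilon=\sqrt{p/m}\le\min(1,\sqrt2\,p/\sqrt n)$. For $z\neq0$, define
$$\gamma(z)=P(|z'(X-\theta)|\le1),\qquad \Delta(z)^2=\sum_{b=1}^p\sup_I\big[(P_b-P)(z'X\in I)\big]^2,$$
where $I$ runs over intervals of length at most 2. Suprema over $z$ are taken over nonzero rational vectors.

**Lemma 2.** *The variable $\Xi=1+\sup_z\Delta(z)/\{\epsilon(\gamma(z)+\epsilon)^{1/8}\}$ satisfies $E\,\Xi^2\le C$.*

*Proof.* Let $D(\gamma)$ be the supremum of $\sum_ba_b(P_b-P)(z'X\in I_b)$ over unit vectors $a$, all $z$, and all intervals with $P(z'X\in I_b)\le\gamma$. We use symmetrization, the covering bound for VC classes, and Dudley's inequality; see van der Vaart and Wellner (1996, Sections 2.2, 2.3 and 2.6).

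After symmetrization, the process is $m^{-1/2}$ times a Rademacher process indexed by the vectors
$$\big(m^{-1/2}a_b1\{z'X_{bj}\in I_b\}\big)_{b,j}.$$
Their squared lengths are at most $\hat\sigma^2=\min(1,\gamma+D(1))$.

Under the embedding $(b,x)\mapsto(e_b,x)\in\mathbb R^{2p}$, each set $\{(b,x):z'x\in I_b\}$ is an intersection of two half-spaces. These sets therefore have VC dimension at most $Cp$. For fixed $a$, their $\eta$-covering number in $L_2(\sum_ba_b^2\delta_b\otimes P_b)$ is at most $(C/\eta)^{Cp}$. Adding a net for $a$ gives a bound of the same form for the whole index set. Since $\int_0^{\sigma}\sqrt{\log(C/\eta)}\,d\eta\le C\sqrt\sigma$ for $\sigma\le1$, Dudley's inequality gives
$$ED(\gamma)^2\le C\epsilon^2E\hat\sigma.$$
Hence $ED(1)\le C\epsilon$, and then $ED(\gamma)^2\le C\epsilon^2\sqrt\gamma$ for $\gamma\ge\epsilon$.

Unimodality gives $\Delta(z)\le D(\gamma(z))$. Splitting the range of $\gamma(z)$ at the points $\gamma_k=2^k\epsilon<2$, $k\ge0$, we obtain $E(\Xi-1)^2\le C\sum_k\gamma_k^{1/4}\le C$. □

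*Proof of Theorem 2.1.* **The estimate.** Let
$$d_b(z,t)=P_b(-1\le z'(X-t)\le0)-P_b(0\le z'(X-t)\le1),$$
and let $d(z,t)$ be the same quantity under $P$. Define
$$\hat\gamma(z)=\epsilon+\sup_sP_1(|z'X-s|\le1),\qquad \Psi(t_1,\dots,t_p)=\sup_z\ \hat\gamma(z)^{-1/8}\Big(\sum_bd_b(z,t_b)^2\Big)^{1/2}.$$
Let $\eta_b$ be the sign of the first coordinate of $X_{b2}-X_{b1}$. Consider the candidates $t_b=X_{b1}+\eta_bq_b$, where $(q_1,\dots,q_p)$ runs through a fixed enumeration of the rational tuples. Let $(\hat t_b)$ be the first candidate at which $\Psi$ is within $\epsilon$ of its infimum over all candidates. Put $\hat\theta=p^{-1}\sum_b\hat t_b$.

Reflecting one block about $\theta$ preserves the law of the data, the value of $\Xi$, and $\Psi$ as a function of $(q_b)$. It therefore changes the sign of that block's $\hat t_b-\theta$ and leaves the others unchanged.

**The fitted imbalances are small.** We have $|\hat\gamma-\gamma-\epsilon|\le\Delta\le2\epsilon(\Xi-1)$, so $\hat\gamma/(\gamma+\epsilon)$ lies between $1/(2\Xi)$ and $2\Xi$. The vectors $(d_b(z,t_b))_b$ and $(d(z,t_b))_b$ are within $2\Delta(z)$ of each other. Also $|d(z,t)|\le\rho_f(t-\theta)\to0$ as $t\to\theta$.

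Candidates near $(\theta,\dots,\theta)$ thus show that $\Psi(\hat t_1,\dots,\hat t_p)\le4\Xi^{9/8}\epsilon$. With $H=7\Xi^2$, it follows that
$$\Big(\sum_bd(z,\hat t_b)^2\Big)^{1/2}\le H\epsilon\,(\gamma(z)+\epsilon)^{1/8}. \tag{2.2}$$
By continuity, (2.2) holds for every $z\ne0$.

**One direction.** Fix $K$ with $\alpha=\alpha(K)>0$, and fix $z$ with $h_K(z)=1$. The variable $z'(X-\theta)$ has density $g=\alpha g_1+(1-\alpha)g_2$, where both components are symmetric and unimodal and $g_1$ has variance at most 1. Put $G(s)=\int_0^sg$ and $s_b=z'(\hat t_b-\theta)$. For $r>0$,
$$|d(z/r,\hat t_b)|=2G(|s_b|)-\{G(r+|s_b|)-G(r-|s_b|)\}. \tag{2.3}$$
Let $\gamma_*=2G(4)=\gamma(z/4)$. Chebyshev's inequality gives $\gamma_*\ge15\alpha/16$.

Work on the event $\{\alpha\ge9H\epsilon\}$. By concavity, $2G(s)\ge\gamma_*\min(s,4)/4$ for $s\ge0$. Letting $r\to\infty$ in (2.2) and (2.3) bounds the length of $(\min(|s_b|,4))_b$ by $8H\epsilon/\gamma_*<1$. Therefore
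$$\|(s_b)\|\le8H\epsilon/\gamma_*<1. \tag{2.4}$$

Now take $r=4$. For $0\le s\le1$, the variance bound gives $\int_{-s}^sg_1\ge\frac s2\int_{-2}^2g_1\ge3s/8$. It also gives $g_1(3)\le1/18$, so $\int_{4-s}^{4+s}g_1\le s/9$. The contribution of $g_2$ to (2.3) is nonnegative. Hence (2.3) is at least $\alpha|s_b|/4$, and
$$\|(s_b)\|\le8H\epsilon\,\gamma_*^{1/8}/\alpha. \tag{2.5}$$
The geometric mean of (2.4) and (2.5), with weights $1/9$ and $8/9$, gives $\|(s_b)\|\le8H\epsilon\,\alpha^{-8/9}$.

**Averaging.** The event and $H$ are invariant under the $2^p$ block reflections, which attach independent signs to the $s_b$. Thus
$$E\big[|z'(\hat\theta-\theta)|;\ \alpha\ge9H\epsilon\big]\le8p^{-1}\epsilon\,\alpha^{-8/9}EH.$$
By (2.1),
$$E\rho_K(\hat\theta-\theta)\le8\epsilon\,\alpha(K)^{-8/9}EH+2\Pr(9H\epsilon>\alpha(K)).$$
Condition (A) gives $E_K\alpha(K)^{-8/9}\le9$. Averaging over $K$ therefore bounds the risk by $90\epsilon EH$, and Lemma 2 completes the proof. □

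We make no claim that this estimate can be computed efficiently.

## 3. Examples

**Example 1 (Nested Bodies).** If the bodies are nested, $|L|\le|K|$ implies $L\subset K$, and hence $L\preceq K$. So $\alpha(K)\ge F(|K|)$, where $F$ is the distribution function of the volume. This gives (A), and $R_n(\mathcal A_p)\le Cp/\sqrt n$. The contours may change shape from level to level, and the tails may be arbitrarily heavy.

**Example 2 (Isotropic Bodies).** For isotropic bodies, $\sigma_L\le\sigma_K$ implies $L\preceq K$. The same argument gives (A), so the same estimate shows that $R_n(\mathcal I_p)\le Cp/\sqrt n$.

**Example 3 (One Body of Given Roundness).** Let $\mathcal K_p(w)$ consist of the densities $u_K$ with $h_K(z)^2\ge w^2z'\Sigma_Kz$ for all $z$. By Lemma 1, $\mathcal K_p(\sqrt3)=\mathcal K_p$. The largest admissible $w$ is $\sqrt3$ for a cube and $\sqrt{p+2}$ for an ellipsoid. Since $E|\nu'(\bar X-\theta)|\le(\nu'\Sigma_K\nu/n)^{1/2}$, (2.1) gives
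$$R_n(\mathcal K_p(w),\bar X)\le\frac p{w\sqrt n}. \tag{3.1}$$

**Example 4 (One Known Body).** For comparison, suppose $K$ is known and $\theta=0$. Pitman's estimate $T$ is the centroid of $D=\bigcap_i(X_i-K)$. A crude bound on its risk will suffice.

The function $V=-n\log(1-\rho_K/2)$ is convex by the Brunn–Minkowski inequality, and $\Pr(t\in D)=e^{-V(t)}$. Put $A=\{V\le1\}$. For $0<a<1$, each point of $aA$ is missing from $D$ with probability at most $a$. Markov's inequality gives $\Pr(|D|<a^p|A|/2)\le2a$, so $E\log(|A|/|D|)\le Cp$. Also $\{V\le s\}\subset sA$ for $s\ge1$, whence $\int e^{-V/2}\le(1+2^pp!)|A|$. By Jensen's inequality,
$$\tfrac12EV(T)\le E\log\frac{\int_De^{V/2}}{|D|}\le\log\frac{\int e^{-V/2}}{|A|}+E\log\frac{|A|}{|D|}.$$
Since $\rho_K\le2V/n$, we get $E\rho_K(T)\le Cp\log(2p)/n$.

## 4. Increasing dimensions

Now $p=p_n$ may grow with $n$. We write $a\sim b$ when $a/b\to1$.

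### 4.1. Preview of the results

(a) On $\mathcal S_p$, the $L_1$ median is asymptotically minimax however $n$ and $p$ tend to infinity. The normal density is least favorable, and the threshold is at $p$ of order $n$.

(b) On $\mathcal I_p$, the minimax risk tends to 0 if $p/\sqrt n\to0$. It stays away from 0 if $p/\sqrt n$ does, and it tends to 2 if $p/\sqrt n\to\infty$. For $\log n\ll p\ll\sqrt n$, the $L_1$ median is asymptotically minimax and mixtures of rotated cubes are least favorable.

(c) On $\mathcal K_p$, $\mathcal L_p$ and $\mathcal A_p$, the minimax risk tends to 0 if $p/\sqrt n\to0$, and to 2 if $p/\sqrt{n\log n}\to\infty$. At $p=n^{3/4}$, for instance, every known body can be located consistently, while every shape-free estimate has maximum risk tending to 2.

### 4.2. The theorems

We use three known facts. Let $Y$ be log-concave with mean zero and identity covariance, and put $\zeta=\sqrt p/\|Y\|$. Uniformly over such $Y$ and over unit vectors $\nu$, as $p\to\infty$,
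$$E(\nu'Y)^8=O(1),\qquad E\zeta^8=O(1),\qquad \zeta\to1\text{ in probability}. \tag{4.1}$$
These follow from Borell (1974), Paouris (2012) and Klartag (2007), respectively.

The length of $M_n$ has no common scale over $\mathcal I_p$, so we measure it on a scale set by $f$. For $X\sim f$, put
$$\psi(a)=\tfrac12\{1-(1+a)^{-2}\},\qquad \mu(r)=E\psi(r/\|X\|).$$
The function $\psi$ is increasing and concave, with $\psi(a)\ge a/(1+a)^2$. The function $\mu$ increases continuously and strictly from 0 to $1/2$.

**Lemma 3.** *Let $\theta=0$ and fix $0<\eta<1/2$. Put $x_0=(1+\eta)/\sqrt n$ and $\mathcal E=\{\mu(\|M_n\|)\le x_0\}$. As $n,p\to\infty$, the following hold uniformly in $f\in\mathcal I_p$.*

*(a) $E_K\psi(r/(\sigma_K\sqrt p))\le(1+o(1))\mu(r)$, uniformly in $r>0$.*

*(b) $E[\mu(\|M_n\|);\mathcal E^c]=O\big(\frac1{p\sqrt n}+\frac{\log n}n\big)$. Consequently $E\mu(\|M_n\|)\le(1+o(1))/\sqrt n$.*

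*(c) If $p=o(\sqrt n)$, then, uniformly in unit vectors $\nu$,*
$$E\big[|\nu'M_n|/\|M_n\|;\ \mathcal E\big]\le(1+o(1))\sqrt{2/(\pi p)}.$$

*Proof.* Given $K$, write $X=\sigma_KY$. By concavity,
$$\min(1,\zeta)\le\frac{\psi(r/\|X\|)}{\psi(r/(\sigma_K\sqrt p))}\le\max(1,\zeta). \tag{4.2}$$
Part (a) follows from (4.1).

Put $U_i=X_i/\|X_i\|$, with average $\bar U$, and let $W_r=n^{-1}\sum_i\psi(r/\|X_i\|)U_iU_i'$. By (4.1), (4.2) and the Cauchy–Schwarz inequality,
$$\|EU_1U_1'\|\le C/p,\qquad \|EW_r\|\le C\mu(r)/p.$$
Thus $n\|\bar U\|^2$ has mean 1 and variance at most $2E(U_1'U_2)^2\le C/p$. Since $\psi\le1/2$, both $\operatorname{Var}(\operatorname{tr}W_r)$ and $E\|W_r-EW_r\|^2$ are at most $\mu(r)/(2n)$. For the second of these, use the Hilbert–Schmidt norm.

For (b), let $u=M_n/\|M_n\|$ and $s_i=u'U_i$. The derivative of $\|X_i-ru\|$ in $r$, with $a=r/\|X_i\|$, is
$$\frac{a-s_i}{\sqrt{1+a^2-2as_i}}=-s_i+\int_0^a\frac{(1-s_i^2)\,dv}{(1+v^2-2vs_i)^{3/2}}\ge-s_i+(1-s_i^2)\psi(a).$$
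The resulting inequality extends by continuity to $|s_i|=1$, because $a\ne1$ almost surely. If $\|M_n\|\ge r$, convexity makes the sum of these derivatives nonpositive. Hence $\operatorname{tr}W_r-\|W_r\|\le\|\bar U\|$.

Take $r=\mu^{-1}(x)$ with $x_0\le x<1/2$. For large $p$, the last inequality forces either $\|\bar U\|\ge(1-\eta/2)x$ or
$$|\operatorname{tr}W_r-x|+\|W_r-EW_r\|\ge\eta x/4.$$
Since $(1-\eta/2)(1+\eta)>1$, Chebyshev's inequality yields
$$\Pr(\mu(\|M_n\|)\ge x)\le C_\eta\Big(\frac1{pn^2x^4}+\frac1{nx}\Big).$$
Integration proves the first assertion of (b). The second follows because $\eta$ is arbitrary.

For (c), take $r=\mu^{-1}(x_0)$ and work on $\mathcal E=\{\|M_n\|\le r\}$. Let $\perp$ denote projection orthogonal to $u$. Let $V_i$ be the unit vector along $X_i-M_n$, or zero if $X_i=M_n$. The observations are distinct, so optimality of $M_n$ gives $\|\sum_iV_i\|\le1$. Put
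$$a_i=\|M_n\|/\|X_i\|,\qquad b(a)=(1+a^2)^{-1/2},\qquad y_i=2a_is_i/(1+a_i^2).$$
If $X_i\ne M_n$, then $V_i^\perp=b(a_i)(1-y_i)^{-1/2}U_i^\perp$. In all cases,
$$\|V_i^\perp-b(a_i)(1+y_i/2)U_i^\perp\|\le Cy_i^2.$$
This follows from Taylor's theorem if $|y_i|\le1/2$, and from boundedness otherwise.

Now $2a_i/(1+a_i^2)\le\min\{1,C\psi(r/\|X_i\|)\}$. Hence both $n^{-1}\sum y_i^2$ and $\|n^{-1}\sum b(a_i)y_iU_i\|$ are at most $C\|W_r\|$. It follows that
$$\|\bar U^\perp\|\le\frac1n+C\|W_r\|+S,\qquad S=\sup_{0<t\le r}\Big\|\frac1n\sum_i\{1-b(t/\|X_i\|)\}U_i\Big\|.$$

Given the lengths $\|X_i\|$, the $U_i$ are independent and symmetric. Doob's inequality, with the observations ordered by length, gives
$$E\sup_{v\le v_0}\Big\|\frac1n\sum_i1\{\|X_i\|\le v\}U_i\Big\|^2\le\frac4n\Pr(\|X\|\le v_0).$$
The function $1-b$ is a distribution function on $(0,\infty)$, and $1-b\le C\psi$. Take $v_0=r/a$ and integrate over $a$ with this distribution. This gives $ES^2\le Cx_0/n$. Therefore
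$$E[\|\bar U^\perp\|;\mathcal E]\le C(n^{-1/2}p^{-1}+n^{-3/4})=o((np)^{-1/2}).$$

Finally, $|\nu'u|\,\|\bar U\|\le|\nu'\bar U|+2\|\bar U^\perp\|$. By (4.1), $\sqrt p\,\nu'U_1$ has variance tending to 1 and a bounded fourth moment. The central limit theorem then gives $\sqrt{np}\,E|\nu'\bar U|\to\sqrt{2/\pi}$ uniformly. Also $\Pr(\sqrt n\|\bar U\|<1-p^{-1/8})\le Cp^{-3/4}=o(p^{-1/2})$. This proves (c). □

The next two lower bounds use a standard observation. Suppose that $X_i=\theta+v_iZ_i$, where $\theta,Z_1,\dots,Z_n$ are independent $N(0,I)$ vectors, independent of the positive scales $v_i$. Given the data and the scales, $\theta$ is normal with covariance $(1+\sum v_i^{-2})^{-1}I$. By Anderson's (1955) inequality, for every estimate,
$$\Big(1+\sum_iv_i^{-2}\Big)\|\hat\theta-\theta\|^2\ \text{ is stochastically at least }\chi^2_p. \tag{4.3}$$

**Theorem 4.1 (Spherical Densities).** *If $n,p\to\infty$ in any manner, then*
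$$R_n(\mathcal S_p)\sim R_n(\mathcal S_p,M_n)\sim4\Phi\big(\tfrac12\sqrt{p/n}\big)-2.$$

*Proof.* Put $\ell(y)=4\Phi(y/2)-2$, which is concave on $[0,\infty)$. For $f\in\mathcal S_p$, the difference $f(x-t)-f(x)$ changes sign across the hyperplane bisecting $0$ and $t$. As in Kubokawa, Marchand and Strawderman (2014), this gives
$$\rho_f(t)=2E\,G_p\big(\|t\|/(2\|X\|)\big),$$
where $G_p$ is the distribution function of the absolute first coordinate of a uniform unit vector. For the normal density, $\rho_f(t)=\ell(\|t\|)$. The lower bound thus follows from (4.3) with $v_i=1$.

For the upper bound, fix $\delta>0$. Separating $a\le\delta$ from $a>\delta$ gives
$$G_p(a/2)\le G_p\big((1+\delta)^2\psi(a)/2\big)+\psi(a)/\psi(\delta).$$
For $p\ge3$, $G_p$ is concave on $[0,\infty)$. Jensen's inequality and Lemma 3(b) therefore give
$$R_n(\mathcal S_p,M_n)\le2G_p\Big(\frac{(1+\delta)^2+o(1)}{2\sqrt n}\Big)+O(n^{-1/2}).$$
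The density of $\sqrt p$ times a coordinate of a uniform unit vector converges locally uniformly to $\phi$. Hence $G_p(y)\sim2\Phi(y\sqrt p)-1$ uniformly in $y>0$. Since $n^{-1/2}=o(\ell(\sqrt{p/n}))$, the risk is at most $((1+\delta)^2+o(1))\,\ell(\sqrt{p/n})$. Let $\delta\to0$. □

**Theorem 4.2 (Isotropic Mixtures).** *Suppose $n\to\infty$ and $p/\log n\to\infty$.*

*(a) (Arbitrary growth of $p$).*
$$R_n(\mathcal I_p)\ge(2-o(1))\big(1-e^{-p/\sqrt{6\pi n}}\big).$$

*(b) (Below the threshold). If also $p=o(\sqrt n)$, then*
$$R_n(\mathcal I_p)\sim R_n(\mathcal I_p,M_n)\sim p\sqrt{\frac2{3\pi n}}.$$

*Proof.* For (a), let $J=[-\sqrt3,\sqrt3]^p$ and $K=\sigma OJ$. Here $O$ is a uniform random orthogonal matrix, and $p\sigma^2$ is an independent $\chi_p^2$ variable. Let $f$ be the average of the uniform densities on $N=n^3$ independent copies of $K$, so that $f\in\mathcal I_p$. Independently, let $\theta$ be $N(0,I)$, and write $T=\hat\theta-\theta$.

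With probability at least $1-n^2/N$, the observations come from distinct cubes. Condition on any such choice of labels. The errors $X_i-\theta$ are then iid copies of $\sigma OY$, with $Y$ uniform on $J$. This has the law of $vZ$, where $v=\|Y\|/\sqrt p$ and $Z$ is an independent $N(0,I)$ vector. By (4.1), $E|v^{-2}-1|\to0$. So (4.3) gives, for each $\eta>0$ and uniformly over estimates,
$$\Pr\big(\|T\|\ge(1-\eta)\sqrt{p/n}\big)\to1. \tag{4.4}$$

Let $f_1$ be the average of the uniform densities on the unused cubes. It is independent of $T$, and $\rho_f\ge\rho_{f_1}-4n/N$. For independent copies $K,L$ and any $t$, the Cauchy–Schwarz inequality applied to $q=E\sqrt{u_K}$ gives
$$E\int\min\{u_K(x),u_L(x-t)\}\,dx\le\int q(x)q(x-t)\,dx\le\int q^2=E\frac{|K\cap L|}{\sqrt{|K||L|}}=:\beta.$$
Now use $\rho_f(t)=2-2\int\min\{f(x),f(x-t)\}\,dx$ and the inequality $\min(\sum a_j,\sum b_k)\le\sum_{j,k}\min(a_j,b_k)$. They give $E\rho_{f_1}(t)\ge E\rho_K(t)-2N\beta$. The Bayes risk of $\hat\theta$ is therefore at least
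$$(1-n^2/N)\{E\rho_K(T)-2N\beta-4n/N\}, \tag{4.5}$$
where $K$ is independent of $T$.

We claim that $\beta\le Ce^{-cp}$. Condition on the two scales, and normalize the larger one, that of $L$, to 1. If the smaller is at most $0.99$, the ratio defining $\beta$ is at most $0.99^{p/2}$. Otherwise, bound the ratio by the probability that a uniform point of $K$ lies in $L$. By Hoeffding's inequality, this point has length at least $0.95\sqrt p$, except with probability $e^{-cp}$. Since $J$ is star-shaped, a point of such length lies in a random rotation of $J$ with probability at most
$$|J|\big/\big|\{\|x\|\le0.95\sqrt p\}\big|.$$
This is exponentially small because $2\sqrt3<0.95\sqrt{2\pi e}$. The claim follows, and both error terms in (4.5) are $o(1/n)$.

For a cube, the overlap is a product over coordinates, so
$$\rho_K(t)\ge2\big[1-\exp\{-\|O't\|_1/(2\sqrt3\,\sigma)\}\big].$$
The ratio $\|O't\|_1/(\sigma\sqrt p\,\|t\|)$ has a law free of $t\ne0$, and it tends to $\sqrt{2/\pi}$ in probability. Together with (4.4) and (4.5), this proves (a).

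For (b), only the upper bound remains. Take $\theta=0$ and put
$$a_K=\frac{\|M_n\|}{\sigma_K\sqrt p},\qquad V_K=\sqrt{p/3}\int\frac{|\nu'M_n|}{\|M_n\|}\,d\pi_K(\nu)\le\sqrt p.$$
By Lemma 1, for fixed $\delta>0$,
$$\rho_K(M_n)\le\min(2,\,pa_KV_K)\le(1+\delta)^2p\,\psi(a_K)V_K+2\psi(a_K)/\psi(\delta).$$
Average over $K$ and the data, and apply Lemma 3. The last term contributes $O(n^{-1/2})$. On $\mathcal E^c$, the first term contributes
$$O\Big(p^{3/2}\Big\{\frac1{p\sqrt n}+\frac{\log n}n\Big\}\Big)=o(p/\sqrt n).$$
On $\mathcal E$, replace $\|M_n\|$ in $a_K$ by its nonrandom bound $\mu^{-1}(x_0)$. Parts (a) and (c) of the lemma bound this contribution by $(1+o(1))(1+\delta)^2p\,x_0\sqrt{2/(3\pi)}$. Let $\delta,\eta\to0$. □

**Remark.** Some restriction on the mixture is necessary. For the class of all mixtures of bodies, the minimax risk equals 2 for every $n$ and every $p\ge2$. To see this, apply (4.5), for any $N>n^2$, with $J=\{\|x\|\le1,\ |x_1|\le\delta\}$. As $\delta\to0$, the scale $v$ has a strictly positive limit in law. By (4.3), $\|T\|$ stays bounded away from zero in probability, uniformly over estimates. Since $\rho_K(t)=2$ when $|(O't)_1|>2\sigma\delta$, we get $E\rho_K(T)\to2$. Two such bodies with different normals intersect in volume $O(\delta^2)$, so $\beta\to0$ by dominated convergence. Now let $N\to\infty$.

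Mixtures of cubes are far from log-concave. The last theorem shows that nearly the same loss can be forced by one convex body.

**Theorem 4.3 (A Single Unknown Body).** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $w\ge\sqrt3$ and $\bar w^2=\max\{w^2,\log(np)\}$, and suppose $p\ge C_0\bar w^2$. Put $y=p/(\bar w\sqrt n)$.*

*(a) $R_n(\mathcal K_p(w))\ge c\min(1,y)$. In particular, by (3.1), the sample mean is minimax up to a constant factor if $w^2\ge\log(np)$.*

*(b) If $y\to\infty$ and $p/\bar w^2\to\infty$, then $R_n(\mathcal K_p(w))\to2$.*

*Proof.* We cut a ball by many random slabs. The sample looks as if it came from a smooth spherical density, while the loss is determined by facets that the sample does not reveal.

Put
$$\omega=40\bar w,\qquad h=\omega\sqrt p,\qquad N=\frac p{2\omega\phi(\omega)}\le pe^{\omega^2/2},\qquad\varepsilon=(np)^{-20}.$$
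Take $C_0$ so large that $\omega^2\le p/100$ and $e^{-p/40}\le\varepsilon^2$. Let $B$ be the ball of radius $r_1=\sqrt{8p/7}$. Let $\Pi$ be a Poisson process on $\mathbb R^p$ whose intensity $\lambda$ is $N$ times the standard normal law. Define
$$K=\{x\in B:\ |g'x|\le h\ \text{ for all }g\in\Pi\}.$$
A point $x\in B$ is deleted when $\Pi$ meets $A(x)=\{g:|g'x|>h\}$. We have $\lambda(A(x))=\Lambda(\|x\|)$, where $\Lambda(r)=2N\bar\Phi(h/r)$. Let $\bar f$ be the density on $B$ proportional to $e^{-\Lambda(\|x\|)}$.

**Step 1: the spherical density.** Mills' inequalities give
$$\Lambda(\sqrt p)\le p/\omega^2,\qquad \Lambda(r_1)\ge pe^{\omega^2/16}/(2\omega^2)\ge p.$$
Integrating over the ball of radius $\sqrt p$ bounds the normalizing constant from below. Since $\frac12\log\frac87+\omega^{-2}<\frac1{10}$,
$$\bar f(x)\le e^{p/10}e^{-\Lambda(\|x\|)}/|B|. \tag{4.6}$$

For $0<r\le r_1$, write $a=h/r>2$ and $k(r)=r\Lambda'(r)=2Na\phi(a)$. Then $k(\sqrt p)=p$ and $rk'=(a^2-1)k$. The functions $k$, $k/r$ and $a^2k$ all increase with $r$.

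Let $r$ be the length of an observation from $\bar f$. The density $q$ of $\log r$ satisfies $q'=(p-k)q$, so $Ek\le p$. Integrating by parts and using $k(r_1)\ge p$, we obtain
$$E(p-k)^2\le E(a^2k)\le\omega^2(p+Ek)\le2\omega^2p.$$
The middle inequality comes from separating $r\le\sqrt p$ and $r>\sqrt p$. Chebyshev's inequality and the same separation give
$$\Pr(k<p/2)\le8\omega^2/p,\qquad E\Lambda'(r)^2\le p+Ek^2/p\le3p. \tag{4.7}$$

**Step 2: the center of $\bar f$ is hard to estimate.** Let $\theta$ be uniform on $[0,1]^p$, let the errors be iid from $\bar f$, and put $T=\hat\theta-\theta$. Fix $0<\delta\le1/8$, and set $s=\delta/\sqrt n$ and $\tau=s\sqrt p/3$.

Subtract from $\sqrt{\bar f}$, on $B$, its boundary value. By (4.6), this changes it by at most $e^{-p/3}$ in $L_2$. The resulting function is Lipschitz on $\mathbb R^p$. By (4.7), each of its partial derivatives has squared $L_2$ norm $E\Lambda'(r)^2/(4p)\le1$. Hence
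$$\big\|\sqrt{\bar f(\cdot-se_j)}-\sqrt{\bar f}\big\|_{L_2}\le s+2e^{-p/3}.$$
The corresponding $n$-fold products are therefore within $\delta+\varepsilon$ in total variation.

Shifting the prior by $se_j$ changes it by at most $\delta$ in total variation. Thus the laws of $T_j$ and $T_j+s$ are within $2\delta+\varepsilon$. Comparing their distribution functions at $s/2$ gives $\Pr(|T_j|<s/2)\le2\delta+\varepsilon$. If $\|T\|<\tau$, more than half of the coordinates satisfy $|T_j|<s/2$. By Markov's inequality,
$$\Pr(\|T\|<\tau)\le4\delta+2\varepsilon. \tag{4.8}$$

**Step 3: the body is hidden.** Call two points *separated* if the cosine of their angle is at most $1/2$ in absolute value. Put $A^*(x)=\{g:|g'x|\ge h-\sqrt p\}$. For separated $x_1,x_2\in B$, the sum and the difference of their unit vectors have squared length at most 3. The normal tail bound gives
$$\lambda(A^*(x_1)\cap A^*(x_2))\le2Ne^{-7(\omega-1)^2/12}\le2pe^{-\omega^2/20}\le\varepsilon^2. \tag{4.9}$$
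A uniform direction fails to be separated from a given point with probability at most $2e^{-p/8}$.

As the prior on $K$, take the Poisson law *reweighted in proportion to* $|K|^{n+1}$. Given $K$, draw $\xi_0,\dots,\xi_n$ independently from $u_K$. Draw $\theta$ independently as in Step 2, and call the joint law $\tilde P$. The data are $X_i=\theta+\xi_i$ for $1\le i\le n$.

The weight cancels the normalizing constants of the uniform densities. Thus $(\xi_0,\dots,\xi_n)$ has density proportional to $\exp\{-\lambda(\bigcup_iA(\xi_i))\}$ on $B^{n+1}$. Given these points, $\Pi$ is Poisson with intensity $\lambda$ restricted to the complement of $\bigcup_iA(\xi_i)$.

Let $Q$ be the law under which the $\xi_i$ are instead iid from $\bar f$, with the same conditional law of $\Pi$ and the same independent $\theta$. Then $d\tilde P/dQ=e^D/E_Qe^D$, where
$$D=\sum_{i=1}^nD_i,\qquad D_i=\lambda\Big(A(\xi_i)\cap\bigcup_{j<i}A(\xi_j)\Big)\in[0,\Lambda(\|\xi_i\|)].$$
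If $\xi_i$ is separated from all earlier points, (4.9) gives $D_i\le n\varepsilon^2$. The remaining positions occupy a fraction at most $2ne^{-p/8}$ of $B$. By (4.6),
$$E_Q(e^{D_i}\mid\xi_0,\dots,\xi_{i-1})\le e^{n\varepsilon^2}+2ne^{-p/40}\le1+4n\varepsilon^2.$$
Hence $E_Qe^D\le1+\varepsilon$. Since $D\ge0$, we have $\tilde P\ge Q/(1+\varepsilon)$, and the two laws are within $\varepsilon$ in total variation.

**Step 4: the body belongs to the class.** Under $\tilde P$, the probability that some $g\in\Pi$ has $\|g\|>2\sqrt p$ is at most $Ne^{-p/2}\le\varepsilon$. Outside this event, $K$ contains the ball of radius $\omega/2$.

The covariance of $\bar f$ is $vI$ with $v\le8/7$. In the Hilbert–Schmidt norm,
$$E_{\tilde P}\|\Sigma_K-vI\|_{HS}^2=E_{\tilde P}\operatorname{tr}\{(\xi_0\xi_0'-vI)(\xi_1\xi_1'-vI)\}\le Cp^2\varepsilon,$$
because the trace is bounded by $Cp^2$ and has mean zero under $Q$. Except with probability $Cp^2\varepsilon$, we therefore have both the inscribed ball and $\|\Sigma_K\|\le4$. In that case $u_K\in\mathcal K_p(w)$.

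Since $\rho_K(T)=2\tilde P(\xi_0+T\notin K\mid K,T)$, it follows that
$$R_n(\mathcal K_p(w),\hat\theta)\ge2Q(\xi_0+T\notin K)-Cp^2\varepsilon. \tag{4.10}$$

**Step 5: an unseen facet is crossed.** Under $Q$, the point $\xi_0$ is spherical and independent of $(T,\xi_1,\dots,\xi_n)$. Let $r=\|\xi_0\|$, and let $\kappa$ be the cosine of the angle between $\xi_0$ and $T$. Consider the event on which

- $\|T\|\ge\tau$ and $|\kappa|\le1/(4\omega)$;
- $k(r)\ge p/2$;
- $\xi_0$ is separated from each of $\xi_1,\dots,\xi_n$.

Given $T\ne0$, $\kappa^2$ has mean $1/p$. With (4.7) and (4.8), this shows that the event has probability at least $1-4\delta-25\omega^2/p$. On it, $a=h/r\le2\omega$, since otherwise $k(r)\le2pe^{-3\omega^2/2}<p/2$.

Write $T/\|T\|=\kappa\,\xi_0/r+\sqrt{1-\kappa^2}\,e$, where $e$ is a unit vector orthogonal to $\xi_0$. Put
$$S=\{g:\ h-\tau\le g'\xi_0\le h,\ \ g'e\ge2\}.$$
For $g\in S$, we have $g'T\ge\|T\|(2\sqrt{1-\kappa^2}-\frac12)>\tau$. So any point of $\Pi$ in $S$ deletes $\xi_0+T$. Moreover,
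$$\lambda(S)\ge N\frac\tau r\phi(a)\bar\Phi(2)=\frac{\tau k(r)}{2h}\bar\Phi(2)\ge c\delta y.$$
The set $S$ is disjoint from $A(\xi_0)$ and is contained in $A^*(\xi_0)$. By (4.9), conditioning on the $\xi_i$ removes at most $n\varepsilon^2\le\varepsilon$ of its intensity. Substituting in (4.10), we obtain
$$R_n(\mathcal K_p(w))\ge2\big(1-4\delta-25\omega^2/p\big)\big(1-e^{-c\delta y}\big)-Cp^2\varepsilon.$$

For (a), take $\delta=1/8$. The last term is absorbed when $C_0$ is large, because $y\ge n^{-1/2}$ and $p\ge C_0$. For (b), take $\delta=y^{-1/2}$. □

**Corollary 4.4 (Log-Concave and Anderson Unimodal Densities).** *For all $n\ge2$ and $p\ge1$,*
$$c\min\Big\{1,\frac p{\sqrt{n\min(p,\log n)}}\Big\}\le R_n(\mathcal L_p)\le R_n(\mathcal A_p)\le C\min\Big\{1,\frac p{\sqrt n}\Big\}.$$
*If $p/\sqrt{n\log n}\to\infty$, the minimax risks over $\mathcal K_p$, $\mathcal L_p$ and $\mathcal A_p$ all tend to 2.*

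*Proof.* The upper bound is Example 1. If $p\le C\log n$ or $p\ge n$, the normal density and (4.3) give the lower bound $c\min(1,\sqrt{p/n})$, which suffices. In the remaining range, apply Theorem 4.3(a) with $w=\sqrt3$. Finally, $p/\sqrt{n\log n}\to\infty$ implies both $p/\sqrt{n\log(np)}\to\infty$ and $p/\log(np)\to\infty$, so Theorem 4.3(b) applies. □

**Remark.** The logarithm enters through (4.9), which keeps a slab from being informative about two observations at once. By (3.1), it cannot be removed for bodies of roundness $w\ge\sqrt{\log n}$. Whether less round bodies can force the full rate $p/\sqrt n$ remains open.
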